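# An Optimal Polynomial-Time Method for Minimizing VaR and Other Risks of Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what polynomial-time algorithms can guarantee when an unconstrained linear model is fitted under a loss and a risk measure that need not be convex. The motivating case is the Value-at-Risk (VaR), which is usually replaced by its tightest convex upper bound, the Conditional Value-at-Risk (CVaR). Our method fits a Gaussian distribution over models by semidefinite programming and samples from it with a random scale. We prove that improving on its guarantee is NP-hard. This holds for every loss and risk, subject only to continuity conditions, and for every bounded law of the scores of the model we compete with. For VaR in regression and portfolio problems, the optimal guarantee is strictly better than CVaR whenever the two differ. It never gains more than a factor of two in tail probability, and Student-$t$ noise attains this factor for linear losses. We also characterize the surrogate losses that can be used efficiently.

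## 1 Introduction

A linear model $\theta\in\mathbb R^d$ gives each of $n$ training examples a score $r_i(\theta)$, such as the residual $x_i^\top\theta-y_i$. Writing $\mu_\theta$ for the empirical law of the scores, many training objectives have the form

$$\min_{\theta\in\mathbb R^d}\ \rho(\mu_\theta). \tag{1}$$

This problem is convex when $\rho$ is the mean or the CVaR of a convex loss. Meng and Gower (2023) give a stochastic prox-linear method for the CVaR case and test it on unconstrained linear models. Other important objectives are not convex. The basic example is the VaR, a quantile of the loss, whose minimization includes least median of squares regression. Trimmed means and the bounded losses of robust statistics are further examples.

The usual remedy for VaR is to minimize CVaR. The minimizer $\hat\theta$ satisfies

$$\mathrm{VaR}_\beta(\hat\theta)\le \mathrm{CVaR}_\beta(\theta^*)\qquad\text{for every }\theta^*. \tag{2}$$

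No law-invariant convex risk measure gives a better upper bound on VaR. This leaves open whether (2) is the limit of efficient computation, and what replaces it for other objectives.

In this work we answer both questions for linear models.

- **One optimal method.** We give an explicit condition under which a guarantee for (1) is attained by a single semidefinite method. When the condition fails, the guarantee is NP-hard to attain (Theorem 3). The Unique Games Conjecture is not needed.
- **The limit for VaR.** We find the exact quantity that replaces CVaR in (2). It lies between $\mathrm{CVaR}_{2\beta-1}$ and $\mathrm{CVaR}_\beta$, and is strictly below the latter unless VaR and CVaR coincide (Theorem 4).
- **Surrogate losses.** One loss can serve as an efficient surrogate for another exactly when they satisfy a Jensen inequality with Gaussian noise (Theorem 5).

We conclude with the cases that these results leave open.

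### 1.1 Background

Rockafellar and Uryasev (2000) expressed CVaR minimization as a convex program. CVaR is the best convex bound on VaR in several senses (Nemirovski and Shapiro, 2006; Föllmer and Schied, 2016), and the hinge loss plays a similar role in classification (Ben-David et al., 2012). Several methods tighten the CVaR approximation on particular instances (Jiang and Xie, 2022; Chen and Jiang, 2026).

Exact minimization of VaR, and of many robust regression objectives, is NP-hard (Benati and Rizzi, 2007; Bernholt, 2006). For classification error, strong inapproximability is known when outliers are unrestricted (Guruswami and Raghavendra, 2009; Feldman et al., 2012), and there are upper and lower bounds under a Euclidean margin (Diakonikolas et al., 2019). These results do not identify the best guarantee for a given law of the scores.

The closest work is in approximation algorithms. Raghavendra (2008) showed that one semidefinite program is optimal for all finite constraint satisfaction problems, assuming the Unique Games Conjecture. Our main theorem is an analogue for linear models. Gaussian rounding goes back to Goemans and Williamson (1995), and Deshpande et al. (2011) used it for $\ell_p$ subspace approximation. Guruswami et al. (2016) and Briët et al. (2017) proved matching NP-hardness for particular norm objectives.

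We use the subspace construction and the decoding argument of the last two papers, with thresholds made relative to each block so that no norm bound is needed. The new ingredients are a reduction that realizes any prescribed decomposition of the score law, and a random scale that lets the algorithm match it for every objective. A related factor of two is gained by Kalai et al. (2008), who randomize the intercept of an $\ell_1$ fit. Our method needs no intercept.

## 2 Problem setup

Fix an integer $k\ge1$ and a rational $B>0$, and let $K=[-B,B]^k$. A data set consists of $n$ rational pairs $(X_i,b_i)$, where $X_i$ is a $k\times d$ matrix. Both $n$ and $d$ are part of the input. The scores and their law are

$$r_i(\theta)=X_i\theta+b_i\in\mathbb R^k,\qquad \mu_\theta=\frac1n\sum_{i=1}^n\delta_{r_i(\theta)}.$$

For $k=1$ the score may be a residual, or the loss of a portfolio with linear equality constraints and short sales. Larger $k$ covers joint chance constraints.

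A *comparator* is a model $\theta^*$ whose scores all lie in $K$. We assume no bound on $\theta^*$ or on the features, and the model we return is unrestricted. An *ensemble* $\Theta$ is a finite list of models, of which one is used at random. Its score law $\mu_\Theta$ is the average of their score laws.

For a random loss $Y$, define

$$\mathrm{VaR}_\beta(Y)=\max\{c:\mathbb P[Y\ge c]\ge1-\beta\},\qquad \mathrm{CVaR}_\beta(Y)=\min_{\alpha}\Big\{\alpha+\frac{\mathbb E(Y-\alpha)_+}{1-\beta}\Big\}. \tag{3}$$

Thus we take the upper quantile when the quantile is not unique. The minimum is attained at $\alpha=\mathrm{VaR}_\beta(Y)$, and it equals the mean of the top $1-\beta$ of the mass.

To compare score laws, let $\iota(r)=r/(1+\|r\|)$ and

$$W(\mu,\mu')=\inf\ \mathbb E\|\iota(Y)-\iota(Y')\|,$$

where the infimum is over couplings of $Y\sim\mu$ and $Y'\sim\mu'$. This distance metrizes weak convergence, is jointly convex, and is at most $2$.

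We describe a guarantee by two sets. The *promise* $\mathcal A$ is a nonempty closed set of laws on $K$. The *goal* $\mathcal O$ is an open proper subset of the laws on $\mathbb R^k$, for instance $\{\rho<c\}$. For a tolerance $\eta>0$, consider the following problem.

> $\mathrm{Fit}_\eta(\mathcal A,\mathcal O)$: given a data set that has a comparator with $W(\mu_{\theta^*},\mathcal A)\le\eta$, find an ensemble with $W(\mu_\Theta,\mathcal O^c)>\eta$.

The parameters $k,B,\mathcal A,\mathcal O,\eta$ are fixed. Randomized algorithms must succeed with probability at least $2/3$. Our NP-hardness results rule out randomized polynomial-time algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 3 The convex relaxation

Suppose that a data set has many comparators with the same score law. A convex objective rates their average at least as highly as any one of them. Draw a comparator at random, and let $\pi_i$ be the law of its score on example $i$. The average model scores the mean of $\pi_i$ on that example.

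This suggests a definition. A *decomposition* $\Pi$ is a probability distribution over laws $\pi$ on $K$, which we call its components. We write $\bar\Pi=\mathbb E_{\pi\sim\Pi}[\pi]$ for their mixture, and $m(\pi)$ and $\Sigma(\pi)$ for the mean and covariance of $\pi$. The decompositions form a compact convex set in the weak topology.

Averaging replaces $\bar\Pi$ by the law of $m(\pi)$. By Jensen's inequality this cannot increase the CVaR of a convex loss, but it can increase VaR all the way to CVaR.

For example, let the loss equal the score. Let $R\ge2$ examples have scores $u_1,\dots,u_R$ subject to $\sum_a u_a=1$. Suppose they form a fraction $1-\beta$ of the data and all other scores are zero. Each basis vector has VaR $0$ and CVaR $1/R$. Their average also minimizes CVaR, but its VaR is $1/R$.

Adding zero-sum noise to this average moves about half of the $R$ scores below $1/R$ and leaves the other examples alone. Our method finds such noise in general.

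## 4 The Gaussian method

### 4.1 A tighter relaxation

We track the second moments of the comparator as well as its mean. Let

$$Z=\begin{pmatrix}1&\theta^\top\\ \theta&M\end{pmatrix}\succeq0,\qquad A_i=\begin{pmatrix}1&0\\ b_i&X_i\end{pmatrix}.$$

If a random model has moment matrix $Z$, then its $i$th score has moment matrix $A_iZA_i^\top$.

For a resolution $L\in\mathbb N$, let $\Gamma_L=\{-B+2Ba/L:0\le a\le L\}^k$. Let $\mathcal H_L$ be the finite set of laws on $\Gamma_L$ whose masses are multiples of $1/(L|\Gamma_L|)$. For a target $h\in\mathcal H_L$ we solve the convex program

$$\min_{Z,\pi_1,\dots,\pi_n}\ \Big\|\frac1n\sum_i\pi_i-h\Big\|_1+\frac1n\sum_i\Big\|A_iZA_i^\top-\mathbb E_{r\sim\pi_i}\binom1r\binom1r^{\!\top}\Big\|_F. \tag{4}$$

Here each $\pi_i$ is a law on $\Gamma_L$, and $\operatorname{tr}Z\le D$ for a bound $D$ given in Appendix A.

### 4.2 A separate scale for the noise

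From a solution of (4), put $C=M-\theta\theta^\top\succeq0$ and draw

$$\hat\theta=\theta+S\,C^{1/2}G,\qquad S\sim Q. \tag{5}$$

Throughout, $G$ is a standard Gaussian vector of the appropriate dimension, and the *scale law* $Q$ is a law on $[0,\infty)$. The choice $S=0$ gives the average model, and $S=1$ reproduces the second moments. Other choices can be better than both.

For a decomposition $\Pi$, define

$$\Pi_Q=\text{law of }\ m(\pi)+S\,\Sigma(\pi)^{1/2}G, \tag{6}$$

where $\pi\sim\Pi$, $S\sim Q$ and $G$ are independent. We write $\Pi_s$ when $S=s$ is constant. Fix an enumeration $Q_1,Q_2,\dots$ of the finitely supported scale laws with rational atoms and masses.

**Algorithm 1: Gaussian method with resolution $L$**

1. For each $h\in\mathcal H_L$, solve (4) to accuracy $1/L$.
2. For each $h$ and each $j\le L$, form an ensemble $\Theta_{h,j}$ from $L$ independent draws of (5) with $Q=Q_j$.
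3. Return the ensemble with the smallest risk.

For fixed $L$ this takes polynomial time. Only the last step depends on the loss or the risk.

**Lemma 1 (Laws produced by the method).** *Fix $J\in\mathbb N$. There are numbers $e_L\to0$, depending only on $J,k,B$, with the following property. For every data set, comparator $\theta^*$ and $L\ge J$, there are $h\in\mathcal H_L$ and a decomposition $\Pi$ such that*

$$W(\bar\Pi,\mu_{\theta^*})\le e_L\qquad\text{and}\qquad \mathbb E\,W(\mu_{\Theta_{h,j}},\Pi_{Q_j})\le e_L\quad\text{for all }j\le J.$$

The idea is that the comparator makes (4) nearly zero for some $h$. We then take $\Pi$ to be uniform on the computed $\pi_1,\dots,\pi_n$. The full proof is in Appendix A.

### 4.3 A closed form for rare losses

In one case the best scale law is explicit. It turns the Gaussian into a Student-$t$ variable with two degrees of freedom, and it halves the bound given by Markov's inequality.

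**Lemma 2 (Student noise).** *Let $0<\tau\le1/2$ and $S=\sqrt{\tau/((1-\tau)\chi)}$, where $\chi$ is chi-squared with two degrees of freedom. For every $q\in[0,1]$,*

$$\mathbb P\Big[q+S\sqrt{q(1-q)}\,G\ge\tau\Big]\le\frac q{2\tau}.$$

*Proof.* The Student distribution function gives $\mathbb P[G/\sqrt\chi\ge z]=\frac12\big(1-z/\sqrt{1+z^2}\big)$. The probability in the lemma is therefore $\frac12\big(1-(\tau-q)/\sqrt N\big)$, where

$$N=(\tau-q)^2+\frac{\tau}{1-\tau}q(1-q)=\tau^2+\frac{1-2\tau}{1-\tau}\,q(q-\tau).$$

We have $\sqrt N\le\tau$ for $q\le\tau$, and $\sqrt N\ge\tau$ for $q\ge\tau$. In both cases $(\tau-q)/\sqrt N\ge(\tau-q)/\tau$, which proves the claim. ∎

Suppose that a comparator scores $1$ on a fraction $p$ of the data and $0$ elsewhere. Every decomposition of this law has Bernoulli components. Student noise then sends an expected fraction of at most $p/(2\tau)$ of the scores to $\tau$ or above, whereas the CVaR bound gives $p/\tau$.

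## 5 Optimality theory

Our main result says that, in the worst case, the laws (6) are all that an efficient algorithm can produce.

**Theorem 3 (Optimality of the Gaussian method).** *Let $\mathcal A$ be a promise and $\mathcal O$ a goal. Consider the condition*

$$\text{for every decomposition }\Pi\text{ with }\bar\Pi\in\mathcal A,\text{ some scale law }Q\text{ has }\Pi_Q\in\mathcal O. \tag{7}$$

*(a) If (7) holds, there are $\eta>0$ and $L$ such that Algorithm 1, with risk $-W(\cdot,\mathcal O^c)$, solves $\mathrm{Fit}_\eta(\mathcal A,\mathcal O)$ in randomized polynomial time.*

*(b) If (7) fails, then $\mathrm{Fit}_\eta(\mathcal A,\mathcal O)$ is NP-hard for every $\eta>0$.*

Part (a) follows from Lemma 1 and compactness (Appendix A).

For part (b), we split the parameters into blocks $u_v\in\mathbb R^R$ whose entries sum to one. An example picks a block $v$, a component $\pi\sim\Pi$ and independent $Y_1,\dots,Y_R\sim\pi$. Its score is $\sum_a u_{v,a}Y_a$. If $u_v$ is a basis vector, this score has law $\pi$. If no entry of $u_v$ dominates, the score is nearly Gaussian with mean $m(\pi)$ and covariance $\|u_v\|^2\Sigma(\pi)$. Linear equations between the blocks make it NP-hard to leave the second case. Appendix B gives the details.

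Now let $\rho$ be any upper semicontinuous risk. Examples are the VaR of a continuous loss, and the mean, CVaR or trimmed mean of a bounded continuous loss. Define

$$\rho^\sharp(\mathcal A)=\max_{\Pi:\ \bar\Pi\in\mathcal A}\ \inf_Q\ \rho(\Pi_Q). \tag{8}$$

The maximum exists because the infimum is upper semicontinuous in $\Pi$. For the goal $\{\rho<c\}$, condition (7) holds exactly when $c>\rho^\sharp(\mathcal A)$. In particular, if $\rho$ is uniformly continuous for $W$, then for every $\epsilon>0$ the value $\rho^\sharp(\mathcal A)+\epsilon$ is attainable, and $\rho^\sharp(\mathcal A)-\epsilon$ is NP-hard to attain at any positive tolerance.

A single model suffices whenever $\mathcal O^c$ is convex, since an ensemble in $\mathcal O$ then has a member in $\mathcal O$. This includes expected losses and VaR.

## 6 Applications

### 6.1 Minimizing VaR

Let $k=1$, and let the loss be $\ell(r)=r$ or $\ell(r)=|r|$. Quantiles commute with continuous increasing maps, so the second case also covers the squared loss.

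For a law $\nu$ on $\ell(K)$, let $\mathcal A_\nu$ be the set of score laws on $K$ under which the loss has law $\nu$. Write $\mathrm{VaR}^\sharp_\beta(\nu)$ for (8) with this promise and with $\rho$ equal to the VaR of the loss.

**Theorem 4 (The limit for VaR).** *Let $1/2\le\beta<1$.*

1. *For every $\epsilon>0$ there is $\eta>0$ such that, if a comparator has $W(\mu_{\theta^*},\mathcal A_\nu)\le\eta$, then a single model with*
$$\mathrm{VaR}_\beta(\hat\theta)<\mathrm{VaR}^\sharp_\beta(\nu)+\epsilon$$
*can be found in randomized polynomial time. With $-\epsilon$ in place of $+\epsilon$, the task is NP-hard for all $\epsilon,\eta>0$.*

2. *For every $\nu$,*
$$\mathrm{CVaR}_{2\beta-1}(\nu)\le\mathrm{VaR}^\sharp_\beta(\nu)\le\mathrm{CVaR}_\beta(\nu).$$
*The second inequality is strict whenever $\mathrm{VaR}_\beta(\nu)<\mathrm{CVaR}_\beta(\nu)$.*

3. *For $\ell(r)=r$, both bounds are sharp over bounded laws. If $\nu$ is Bernoulli with mean $0<p<1-\beta$, then*
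$$\mathrm{VaR}^\sharp_\beta(\nu)=\mathrm{CVaR}_{2\beta-1}(\nu)=\tfrac12\mathrm{CVaR}_\beta(\nu).$$
*If $\beta>1/2$, there are bounded laws with $\mathrm{VaR}_\beta(\nu)=0$ and $\mathrm{VaR}^\sharp_\beta(\nu)/\mathrm{CVaR}_\beta(\nu)$ arbitrarily close to one.*

The level $2\beta-1$ corresponds to a tail of mass $2(1-\beta)$. Thus (2) can be improved whenever it is loose, but by at most a doubling of the tail over which the comparator's loss is averaged.

### 6.2 Surrogate losses

Let $\phi:\mathbb R^k\to\mathbb R$ be the loss of interest, with $\phi\circ\iota^{-1}$ uniformly continuous. For $k=1$ this means that $\phi$ is continuous with finite limits at $\pm\infty$. Let $\psi:K\to\mathbb R$ be a continuous surrogate, and define

$$\Delta(\phi,\psi)=\inf_Q\ \max_\pi\ \Big\{\mathbb E\,\phi\big(m(\pi)+S\,\Sigma(\pi)^{1/2}G\big)-\mathbb E_{r\sim\pi}\psi(r)\Big\}, \tag{9}$$

where $\pi$ ranges over laws on $K$.

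**Theorem 5 (Efficient surrogates).** *For every $\epsilon>0$, a randomized polynomial-time algorithm finds a single model such that*

$$\frac1n\sum_i\phi(r_i(\hat\theta))\le\frac1n\sum_i\psi(r_i(\theta^*))+\Delta(\phi,\psi)+\epsilon$$

*for every comparator $\theta^*$. With $-\epsilon$ in place of $+\epsilon$, the task is NP-hard.*

So $\psi$ is an efficient surrogate for $\phi$ exactly when $\Delta(\phi,\psi)\le0$. The classical sufficient condition is that a convex function lies between $\phi$ and $\psi$. It corresponds to taking $S=0$ in (9).

Noise improves approximation guarantees, but it does not make smooth nonconvex regression losses tractable.

**Corollary 6.** *Let $\phi:\mathbb R\to[0,\infty)$ be $C^2$, with $\phi(0)=0<\phi''(0)$ and $\liminf_{|r|\to\infty}\phi(r)>0$. If $\phi$ is not convex on $[-B,B]$, then for some $\epsilon>0$ it is NP-hard to find a model whose mean loss is at most that of the best comparator plus $\epsilon$.*

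This covers the Tukey, Welsch and Cauchy losses as soon as the comparator's residuals may pass an inflection point. The proofs for this section are in Appendix C.

## 7 Conclusion and future work

For unconstrained linear models, the limit of polynomial-time risk minimization is described by the mean and covariance of each score, together with one random scale. For VaR, the resulting guarantee improves on CVaR by at most a factor of two in tail probability.

Several cases remain open. For risks such as the trimmed mean, our upper bound uses an ensemble, and we do not know the exact limit for a single model. The lower bound uses the offsets $b_i$, so for classification without offsets we claim only the upper bound. The algorithm does not handle inequality constraints, which the noise could violate. Finally, the resolution $L$ comes from a compactness argument, and we have not tested the method numerically. A low-rank stochastic version of (4), with updates as cheap as those of Meng and Gower (2023), would be a natural next step.

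## References

- S. Benati and R. Rizzi. A mixed integer linear programming formulation of the optimal mean/Value-at-Risk portfolio problem. *European J. Oper. Res.*, 2007.
- S. Ben-David, D. Loker, N. Srebro, and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. *ICML*, 2012.
- T. Bernholt. Robust estimators are hard to compute. Technical report, Universität Dortmund, 2006.
- J. Briët, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 2017.
- R. Chen and N. Jiang. Tightening CVaR approximations via scenario-wise scaling for chance-constrained programming. arXiv:2603.27957, 2026.
- A. Deshpande, M. Tulsiani, and N. Vishnoi. Algorithms and hardness for subspace approximation. *SODA*, 2011.
- I. Diakonikolas, D. Kane, and P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. *NeurIPS*, 2019.
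- V. Feldman, V. Guruswami, P. Raghavendra, and Y. Wu. Agnostic learning of monomials by halfspaces is hard. *SIAM J. Comput.*, 2012.
- H. Föllmer and A. Schied. *Stochastic Finance*, 4th edition. De Gruyter, 2016.
- M. Goemans and D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 1995.
- M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- V. Guruswami and P. Raghavendra. Hardness of learning halfspaces with noise. *SIAM J. Comput.*, 2009.
- V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *ACM Trans. Algorithms*, 2016.
- N. Jiang and W. Xie. ALSO-X and ALSO-X+: Better convex approximations for chance constrained programs. *Oper. Res.*, 2022.
- A. Kalai, A. Klivans, Y. Mansour, and R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.
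- S. Khot. Hardness results for coloring 3-colorable 3-uniform hypergraphs. *FOCS*, 2002.
- S. Y. Meng and R. M. Gower. A model-based method for minimizing CVaR and beyond. arXiv:2305.17498, 2023.
- A. Nemirovski and A. Shapiro. Convex approximations of chance constrained programs. *SIAM J. Optim.*, 2006.
- P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.
- R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *J. Risk*, 2000.
- M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.

## Appendix A. Analysis of the Gaussian method

We use the elementary bound

$$\|\iota(a)-\iota(a')\|\le\frac{2\|a-a'\|}{1+\|a\|}, \tag{10}$$

which follows from the identity $(1+\|a\|)(\iota(a)-\iota(a'))=a-a'+(\|a'\|-\|a\|)\iota(a')$.

For a law $\pi$ on $K$, define $[\pi]_L\in\mathcal H_L$ in two steps, each by a fixed measurable rule. First move every point to a nearest grid point. Then round every mass up or down to an allowed value, keeping the total equal to one. The second step changes the law by at most $1/L$ in $\ell_1$. Point masses remain point masses.

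**Running time.** Delete redundant columns until the matrix formed by stacking the $X_i$ has full column rank. This does not change the attainable scores. Every comparator then satisfies $1+\|\theta^*\|^2\le D$, for an efficiently computable $D\ge2$ with polynomially many bits.

The feasible set of (4) is bounded and has an explicit relative interior point. The ellipsoid method therefore finds a feasible point within $1/L$ of the optimum in deterministic polynomial time (Grötschel et al., 1988). Sampling (5) with polynomially many bits changes every score by at most $1/L$, except with probability $1/L$. We absorb this error in $e_L$.

**Proof of Lemma 1.** Constants in $O(\cdot)$ depend only on $J,k,B$. Take $h=[\mu_{\theta^*}]_L$. Let $Z$ be the moment matrix of the fixed model $\theta^*$, and let $\pi_i$ be the point mass at the grid point assigned to $r_i(\theta^*)$. This feasible point gives (4) the value $O(1/L)$. Hence the computed solution also has value $O(1/L)$.

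From now on $Z$ and $\pi_i$ denote the computed solution. Let $\Pi$ be uniform on $\pi_1,\dots,\pi_n$. The first term of (4) gives $W(\bar\Pi,\mu_{\theta^*})=O(1/L)$.

By Markov's inequality, all but a fraction $O(L^{-1/2})$ of the Frobenius norms in (4) are at most $L^{-1/2}$. For those indices,

$$\|r_i(\theta)-m(\pi_i)\|\le L^{-1/2},\qquad \|X_iCX_i^\top-\Sigma(\pi_i)\|=O(L^{-1/2}).$$

Under (5), the $i$th score has the law of $r_i(\theta)+S(X_iCX_i^\top)^{1/2}G$. Couple it with $m(\pi_i)+S\Sigma(\pi_i)^{1/2}G$, using the same $S$ and $G$. Positive semidefinite matrices satisfy $\|P^{1/2}-P'^{1/2}\|\le\|P-P'\|^{1/2}$ in operator norm, and $Q_1,\dots,Q_J$ have bounded support. By (10), the draw with $Q=Q_j$ satisfies

$$W(\mathbb E\mu_{\hat\theta},\Pi_{Q_j})=O(L^{-1/4})\qquad(j\le J).$$

It remains to bound the sampling error. Partition $\mathbb R^k$ into finitely many cells, say $N_\epsilon$, whose images under $\iota$ have diameter at most $\epsilon$. The mass that $\mu_{\Theta_{h,j}}$ gives to a cell is an average of $L$ independent variables in $[0,1]$. Thus

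$$\mathbb E\,W(\mu_{\Theta_{h,j}},\mathbb E\mu_{\hat\theta})\le\inf_{\epsilon>0}\big(\epsilon+N_\epsilon L^{-1/2}\big).$$

The right side tends to zero and does not depend on the data. ∎

**Proof of Theorem 3(a).** Testing against bounded continuous functions shows that $\Pi_Q$ is continuous in $\Pi$ for fixed $Q$, and in $Q$ for fixed $\Pi$. The $Q_j$ are dense and $\mathcal O$ is open, so (7) holds with $Q$ among the $Q_j$.

Define the continuous functions

$$f_0(\Pi)=W(\bar\Pi,\mathcal A),\qquad f_j(\Pi)=W(\Pi_{Q_j},\mathcal O^c)\quad(j\ge1).$$

At every $\Pi$, at least one of them is positive. The open sets $\{\max_{0\le j\le J}f_j>1/J\}$ increase with $J$ and cover the compact set of decompositions. Hence one of them is the whole set. Fix that $J$, put $\eta=1/(4J)$, and take $L\ge J$ with $e_L\le\eta/3$.

Given an instance, take $h$ and $\Pi$ from Lemma 1. Then $f_0(\Pi)\le2\eta<1/J$, so $f_j(\Pi)>4\eta$ for some $1\le j\le J$. With probability at least $2/3$ we have $W(\mu_{\Theta_{h,j}},\Pi_{Q_j})\le\eta$. On that event, this candidate is at distance more than $3\eta$ from $\mathcal O^c$.

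The function $W(\cdot,\mathcal O^c)$ is $1$-Lipschitz. To evaluate it to accuracy $\eta$, round the points $\iota(r)$ and their masses to fixed grids, and consult a finite table that depends only on $\mathcal O$ and $\eta$. The selected candidate is then at distance more than $\eta$ from $\mathcal O^c$. ∎

## Appendix B. Proof of Theorem 3(b)

### B.1 Approximations that are uniform in the scale

**Lemma 7.** *Let $m_j\to m$ and $w_j\to w$ in $\mathbb R^k$. Suppose that $w\ne0$, or that $w_j=0$ for all $j$. Then*

$$\sup_{s\ge0}\|\iota(m+sw)-\iota(m_j+sw_j)\|\to0.$$

*Proof.* The second case is immediate. In the first, $s\|w\|\le(1+\|m\|)(1+\|m+sw\|)$. By (10), the supremum is at most $2\|m-m_j\|+2(1+\|m\|)\|w-w_j\|/\|w\|$. ∎

**Lemma 8.** *For every decomposition $\Pi$ and $\epsilon>0$, there is a decomposition $\Pi'$ with rational weights on some $\mathcal H_L$ such that $W(\bar\Pi,\bar\Pi')\le\epsilon$ and $W(\Pi_Q,\Pi'_Q)\le\epsilon$ for all $Q$.*

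*Proof.* Draw $\pi\sim\Pi$ and $G$. As $L\to\infty$, the law $[\pi]_L$ converges to $\pi$, and so do its mean and covariance. If $\Sigma(\pi)=0$, then $\Sigma([\pi]_L)=0$. Otherwise $\Sigma(\pi)^{1/2}G\ne0$ almost surely.

Lemma 7 therefore applies almost surely, with $m_L=m([\pi]_L)$ and $w_L=\Sigma([\pi]_L)^{1/2}G$. By bounded convergence, for large $L$ the law of $[\pi]_L$ satisfies both claims with $\epsilon/2$. Replace its finitely many weights by rational weights within $\epsilon/2$ in $\ell_1$. ∎

Call a vector $u$ *$\delta$-peaked* if $\|u\|_\infty>\delta\|u\|_2$.

**Lemma 9.** *For every law $\pi$ on $K$ and $\epsilon>0$ there is $\delta>0$ with the following property. Let $R$ be arbitrary, let $u\in\mathbb R^R$ have entries summing to one, and let $Y_1,\dots,Y_R\sim\pi$ be independent. If $u$ is not $\delta$-peaked, then the laws of*

$$\sum_a u_aY_a\qquad\text{and}\qquad m(\pi)+\|u\|_2\,\Sigma(\pi)^{1/2}G$$

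*are within $\epsilon$ in $W$.*

*Proof.* If $\Sigma(\pi)=0$, both variables equal $m(\pi)$. Otherwise, suppose the claim fails along a sequence $u^{(j)}$ with $\|u^{(j)}\|_\infty/\|u^{(j)}\|_2\to0$. Write

$$\sum_a u^{(j)}_aY_a=m(\pi)+\|u^{(j)}\|_2\,w_j,\qquad w_j=\sum_a\frac{u^{(j)}_a}{\|u^{(j)}\|_2}\big(Y_a-m(\pi)\big).$$

Each $w_j$ has covariance $\Sigma(\pi)$, and its independent centered summands tend uniformly to zero. By the Lindeberg–Feller theorem, $w_j$ converges in law to $w=\Sigma(\pi)^{1/2}G$, which is almost surely nonzero. By Skorokhod's representation we may assume almost sure convergence. Lemma 7 and bounded convergence give a contradiction. ∎

### B.2 A subspace in which peaked vectors are hard to find

An instance of Smooth Label Cover has a regular graph $(V,E)$ and maps $f_{e,v}:[R]\to[R']$ for each edge $e$ and endpoint $v$. A labeling $a:V\to[R]$ satisfies $e=\{v,w\}$ if $f_{e,v}(a(v))=f_{e,w}(a(w))$. We use the following result of Guruswami et al. (2016), which builds on Khot (2002), in the form stated by Briët et al. (2017).

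**Theorem (Smooth Label Cover).** *For every $\zeta>0$ there is an integer $t$ such that, for every $\gamma>0$, there are $R,R'$ for which it is NP-hard to distinguish the following cases.*

- *YES: some labeling satisfies all edges.*
- *NO: every labeling satisfies less than a fraction $\zeta$ of the edges.*

*This holds for instances with the following properties.*

1. *Every fiber $f_{e,v}^{-1}(j)$ has at most $t$ elements.*
2. *For every $v$ and $a\ne a'$, at most a fraction $\gamma$ of the edges at $v$ have $f_{e,v}(a)=f_{e,v}(a')$.*
3. *Every set of $\delta|V|$ vertices spans at least $\delta^2|E|/2$ edges.*

Given an instance, let $U$ be the space of all $u=(u_v)_{v\in V}$, with $u_v\in\mathbb R^R$, such that

$$\sum_{a\in f_{e,v}^{-1}(j)}u_{v,a}=\sum_{a\in f_{e,w}^{-1}(j)}u_{w,a}\qquad\text{for all }e=\{v,w\}\in E,\ j\in[R']. \tag{11}$$

Call $u$ *flat* if at most $\delta|V|$ of its blocks are $\delta$-peaked.

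**Lemma 10.** *Given $\delta\in(0,1)$, take $\zeta=\delta^6/64$, then $t$ from the theorem, and then $\gamma=\delta^6/(1024t^4)$. In the YES case, $U$ contains a vector whose blocks are all standard basis vectors. In the NO case, every $u\in U$ is flat.*

*Proof.* In the YES case, the indicator vectors of a satisfying labeling obey (11).

Now suppose that some $u\in U$ is not flat, and let $V'$ index its peaked blocks. These blocks are nonzero. For $v\in V'$ define

$$\Lambda_v=\Big\{a:|u_{v,a}|\ge\frac\delta2\|u_v\|_2\Big\},\qquad \Lambda'_v=\Big\{a:|u_{v,a}|\ge\frac\delta{4t}\|u_v\|_2\Big\}.$$

Then $1\le|\Lambda_v|\le4/\delta^2$ and $|\Lambda'_v|\le16t^2/\delta^2$.

Call an edge $e$ inside $V'$ *good* if $f_{e,v}$ is injective on $\Lambda'_v$ at both endpoints $v$. By property 2, injectivity at a given $v$ fails on at most a fraction $128\gamma t^4/\delta^4=\delta^2/8$ of its edges. By regularity, at most $\delta^2|E|/4$ edges fail at some endpoint. Property 3 then leaves at least $\delta^2|E|/4$ good edges.

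Take a good edge $e=\{v,w\}$, and name its endpoints so that $\|u_v\|_2\ge\|u_w\|_2$. Choose $a$ with $|u_{v,a}|>\delta\|u_v\|_2$, so that $a\in\Lambda_v$, and let $j=f_{e,v}(a)$. The other elements of this fiber lie outside $\Lambda'_v$. Together they contribute at most $\delta\|u_v\|_2/4$ in absolute value. The common value of the two sums in (11) thus has absolute value at least

$$\tfrac34\delta\|u_v\|_2\ge\tfrac34\delta\|u_w\|_2.$$

In the fiber $f_{e,w}^{-1}(j)$, the elements outside $\Lambda'_w$ contribute at most $\delta\|u_w\|_2/4$, and at most one element lies in $\Lambda'_w$. So that element exists and belongs to $\Lambda_w$. Hence some pair in $\Lambda_v\times\Lambda_w$ satisfies $e$.

Label each $v\in V'$ independently and uniformly from $\Lambda_v$, and label the other vertices arbitrarily. Each good edge is satisfied with probability at least $\delta^4/16$. The expected satisfied fraction is at least $\delta^6/64=\zeta$, so this is not a NO instance. ∎

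### B.3 The reduction

Since (7) fails, there is $\Pi$ with $\bar\Pi\in\mathcal A$ and $\Pi_Q\in\mathcal O^c$ for all $Q$. Fix $\eta>0$. Take $\Pi'$ from Lemma 8 with $\epsilon=\eta/4$. Choose a rational $0<\delta<\min\{1,\eta/4\}$ for which Lemma 9 holds, with $\epsilon=\eta/4$, for each of the finitely many components of $\Pi'$. Take a Smooth Label Cover instance with the parameters of Lemma 10.

Let $U_1$ be the affine space of those $u\in U$ in which every block sums to one. If $U_1$ is empty, answer NO. Otherwise use Gaussian elimination to find a rational affine parametrization $u(\theta)$ of $U_1$.

Generate an example by drawing $v$ uniformly from $V$, then $\pi\sim\Pi'$, and then independent $Y_1,\dots,Y_R\sim\pi$. Its score is the affine function

$$r(\theta)=\sum_{a=1}^R u_{v,a}(\theta)\,Y_a.$$

For each $v$ there are constantly many outcomes, with fixed rational probabilities. Listing them with multiplicities gives a rational data set of $O(|V|)$ examples that has exactly this distribution.

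We claim that if $u(\theta)$ is flat for every member of an ensemble $\Theta$, then

$$W(\mu_\Theta,\mathcal O^c)\le\eta. \tag{12}$$

Let $Q$ be the law of $\|u_v(\theta)\|_2$ for uniform $\theta\in\Theta$ and $v\in V$. Condition on a pair $(\theta,v)$ whose block is not peaked. By Lemma 9, the conditional score law is within $\eta/4$ of $\Pi'_s$, where $s=\|u_v(\theta)\|_2$. The other pairs have probability at most $\delta$. Joint convexity of $W$ gives $W(\mu_\Theta,\Pi'_Q)\le\eta/4+2\delta$. Hence $W(\mu_\Theta,\Pi_Q)\le\eta$, which proves (12).

Now run an algorithm for $\mathrm{Fit}_\eta(\mathcal A,\mathcal O)$ on this data set, stopping at its time bound. Answer YES exactly when it returns an ensemble with a member that is not flat. Flatness can be checked in rational arithmetic.

In the YES case, Lemma 10 provides a comparator with score law $\bar\Pi'$, which is within $\eta$ of $\mathcal A$. A valid output violates (12), so it has a member that is not flat. In the NO case no such model exists. The procedure therefore decides Smooth Label Cover. ∎

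## Appendix C. Proofs for Section 6

### C.1 Proof of Theorem 4

Write $\sigma(\pi)^2=\Sigma(\pi)$. The goal $\mathrm{VaR}_\beta<c$ is the set $\mathcal O_c=\{\mu:\mu(\ell\ge c)<1-\beta\}$. It is open by the portmanteau theorem, and its complement is convex.

**Part 1.** The upper bound follows from Theorem 3(a) and (8), by selecting the best member of the ensemble.

For hardness, let $c=\mathrm{VaR}^\sharp_\beta(\nu)$. Taking $S=0$ shows that $c\le B$. Condition (7) fails for $\mathcal O_c$. Suppose an algorithm attains VaR below $c-\epsilon$ at tolerance $\eta$. Fix a rational $0<\kappa<\min\{1,\eta/4\}$, and let

$$0<\eta'<\min\big\{\eta/2,\ \beta\kappa\,(\iota(c)-\iota(c-\epsilon))\big\}.$$

Given an instance of $\mathrm{Fit}_{\eta'}(\mathcal A_\nu,\mathcal O_c)$, replicate and pad it so that a fraction $\kappa$ of the examples have the constant score $B$. The comparator is then within $\eta'+2\kappa\le\eta$ of $\mathcal A_\nu$. On the original data, the returned model satisfies

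$$\mu_{\hat\theta}(\ell\ge c-\epsilon)<\frac{1-\beta-\kappa}{1-\kappa}\le1-\beta-\beta\kappa.$$

Any coupling with a law outside $\mathcal O_c$ must move mass at least $\beta\kappa$ from $\{\ell<c-\epsilon\}$ to $\{\ell\ge c\}$. Thus $W(\mu_{\hat\theta},(\mathcal O_c)^c)>\eta'$. The algorithm solves a problem that is NP-hard by Theorem 3(b).

**Part 2.** For the lower bound, let the scores themselves have law $\nu$. Form one component from the top $2(1-\beta)$ of the mass, and split the rest into point masses. The large component has mean $c=\mathrm{CVaR}_{2\beta-1}(\nu)$. At every scale, its noisy score is at least $c$ with probability at least $1/2$. Hence $\Pi_Q(\ell\ge c)\ge1-\beta$ for all $Q$.

For the upper bound, take $S=0$. By Jensen's inequality and (3),

$$\mathrm{VaR}_\beta(\ell(m(\pi)))\le\mathrm{CVaR}_\beta(\ell(m(\pi)))\le\mathrm{CVaR}_\beta(\nu).$$

For strictness, suppose that $\alpha=\mathrm{VaR}_\beta(\nu)$ is less than $c=\mathrm{CVaR}_\beta(\nu)$. Since the maximum in (8) is attained, it suffices to find, for each $\Pi$ with $\bar\Pi\in\mathcal A_\nu$, a scale $s$ with $\Pi_s\in\mathcal O_c$. The function $g(r)=(\ell(r)-\alpha)_+/(c-\alpha)$ is convex, and

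$$\mathbb P[\ell(m(\pi))\ge c]\le\mathbb E\,g(m(\pi))\le\mathbb E_{r\sim\bar\Pi}\,g(r)=1-\beta.$$

If either inequality is strict, take $s=0$.

Otherwise almost every component is of one of two kinds. Those of the first kind have $\ell(m(\pi))=c$, and their total weight is $1-\beta$. Those of the second kind are supported on $\{\ell\le\alpha\}$.

If almost all components of the first kind were point masses, we would have $\mathrm{VaR}_\beta(\nu)\ge c$, a contradiction. So those of the first kind with $\sigma(\pi)>0$ have some weight $w>0$. By bounded convergence,

$$\lim_{s\downarrow0}\Pi_s(\ell\ge c)=1-\beta-\frac w2.$$

For $\ell(r)=|r|$, this uses $c>\alpha\ge0$. A small positive $s$ therefore works.

**Part 3.** Let $\nu$ be Bernoulli with mean $p<1-\beta$. Then $\mathrm{CVaR}_\beta(\nu)=2c$ and $\mathrm{CVaR}_{2\beta-1}(\nu)=c$, where $c=p/(2(1-\beta))<1/2$. In any decomposition, almost every component is Bernoulli, and the means average to $p$. For $c<\tau\le1/2$, the scale law of Lemma 2 gives

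$$\Pi_Q([\tau,\infty))\le\frac p{2\tau}<1-\beta.$$

Letting $\tau\downarrow c$ shows that $\mathrm{VaR}^\sharp_\beta(\nu)\le c$. Part 2 gives equality.

For the last claim, let $0<\epsilon<1-\beta$ and $w=1-\beta+\epsilon$. Let $\pi_1$ be uniform on $\{0,2\}$. Let $\pi_0$ put mass $\delta$ at $-1/\delta$ and the rest at $0$. Take $\Pi$ with weights $w$ on $\pi_1$ and $1-w$ on $\pi_0$, and set $\nu=\bar\Pi$. For small $\delta$, we have $\mathrm{VaR}_\beta(\nu)=0$ and $\mathrm{CVaR}_\beta(\nu)=w/(1-\beta)$.

Choose $s_0>0$ with $w\,\mathbb P[s_0G\ge-\epsilon]\ge1-\beta$. For $s\le s_0$, the component $\pi_1$ alone puts mass at least $1-\beta$ on $[1-\epsilon,\infty)$.

For $s>s_0$, the noisy score of $\pi_1$ lands in this interval with probability at least $1/2$. That of $\pi_0$ does so with probability at least $\mathbb P[s_0\sqrt{1/\delta-1}\,G\ge2]$. This tends to $1/2>1-\beta$ as $\delta\to0$. Hence $\mathrm{VaR}^\sharp_\beta(\nu)\ge1-\epsilon$ for small $\delta$. Letting $\epsilon\to0$ proves the claim. ∎

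### C.2 Proof of Theorem 5

Write $\Delta=\Delta(\phi,\psi)$. By (9), condition (7) holds for the promise $\{\int\psi\,d\mu\le c\}$ and the goal $\{\int\phi\,d\mu<c+\Delta+\epsilon/3\}$. Apply Theorem 3(a) for each $c$ in a finite grid of mesh $\epsilon/3$ covering the range of $\psi$. A goal that contains every law is met by any model. Return the best single model found, up to an evaluation error of $\epsilon/3$. This gives the upper bound.

For hardness, consider $F(\Pi,Q)=\int\phi\,d\Pi_Q-\int\psi\,d\bar\Pi$. It is affine and continuous in each argument. Both domains are convex, and the first is compact. The minimax theorem of Sion (1958) gives

$$\max_\Pi\inf_QF(\Pi,Q)=\inf_Q\max_\Pi F(\Pi,Q)=\Delta.$$

For a maximizing $\Pi$, condition (7) fails with $\mathcal A=\{\bar\Pi\}$ and $\mathcal O=\{\mu:\int\phi\,d\mu<\int\psi\,d\bar\Pi+\Delta\}$. Both integrals are uniformly continuous in the law for $W$. An algorithm with guarantee $\Delta-\epsilon$ would therefore solve $\mathrm{Fit}_\eta(\mathcal A,\mathcal O)$ for small $\eta$. Theorem 3(b) completes the proof. ∎

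### C.3 Proof of Corollary 6

Using a smooth cutoff far from the origin, replace $\phi$ by a nonnegative $C^2$ minorant that agrees with it on $[-B,B]$ and has a positive finite limit at $\pm\infty$. Hardness for this minorant implies hardness for $\phi$. By Theorem 5, it suffices to show that $\Delta(\phi,\phi)\le0$ forces convexity on $[-B,B]$.

Take a minimizing sequence of scale laws in (9), and pass to a weak limit on $[0,\infty]$. For $\sigma>0$, the map $s\mapsto\mathbb E\phi(m+s\sigma G)$ extends continuously to $s=\infty$. The limiting scale $S$ therefore satisfies

$$\mathbb E\,\phi\big(m(\pi)+S\sigma(\pi)G\big)\le\mathbb E_{r\sim\pi}\phi(r)\qquad\text{whenever }\sigma(\pi)>0. \tag{13}$$

Apply (13) to the uniform law on $\{\pm\sigma\}$, divide by $\sigma^2$, and let $\sigma\to0$. Fatou's lemma gives $\lambda:=\mathbb ES^2\le1$. In particular, $S$ is finite almost surely.

Next fix distinct $m,y\in(-B,B)$. Let $\pi$ put a small mass $q$ at $y$ and the rest at $m-q(y-m)/(1-q)$. Its mean is $m$ and its variance is $q(y-m)^2/(1-q)$. Since $\phi$ is bounded and $C^2$, the quantity $|\phi(m+x)-\phi(m)-\phi'(m)x|$ is at most a constant times $x^2$. Subtract $\phi(m)$ from (13), divide by $q$, and let $q\to0$. Dominated convergence gives

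$$\frac\lambda2\phi''(m)(y-m)^2\le\phi(y)-\phi(m)-\phi'(m)(y-m). \tag{14}$$

If $\lambda<1$, dividing by $(y-m)^2$ and letting $y\to m$ shows that $\phi''(m)\ge0$.

If $\lambda=1$, suppose that $\phi''(y)<0$ for some $y\in(-B,B)$. By reflection we may assume $y>0$. Let $m$ be the largest maximizer of $\phi''$ on $[0,y]$. Since $\phi''(0)>0$, we have $m<y$, and $\phi''<\phi''(m)$ on $(m,y]$. Taylor's formula then contradicts (14).

In both cases $\phi$ is convex on $[-B,B]$. ∎
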